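# Non-interactive private classification and the margin distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classification when each user sends a single locally private message and receives no feedback. A large margin $\gamma$ is known to be insufficient here: in the worst case, the number of users must be exponential in a power of $1/\gamma$. We determine exactly which margin distributions avoid a superpolynomial cost. Polynomially many users suffice at every fixed accuracy if and only if the margin distribution is determined by its moments. The degree of the polynomial is governed, from above and from below, by the Christoffel function of that distribution. The learner receives one bit per user and minimizes a polynomial loss that penalizes both small and overly large margins. Under Carleman's condition, this loss can be taken convex. Under Krein's condition, which covers log-normal margins, $\exp(\Theta(\gamma^{-1/2}))$ users are necessary and sufficient.

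## 1 Introduction

A learning system that collects data from many users pays both for the number of users and for the number of times it must contact them. Under local differential privacy, each user randomizes their own example before releasing it. Gradient methods adapt readily to this constraint, but each step needs a new round of communication. A protocol is *non-interactive* if all users can report at once.

Our problem is binary classification with inputs $x$ in the unit ball of $\mathbb R^d$ and labels $y\in\{-1,1\}$. We assume that the margin $y\langle w,x\rangle$ of some unit vector $w$ is at least $\gamma$. With interaction, a number of users polynomial in $d$ and $1/\gamma$ suffices. Daniely and Feldman [4] asked whether the same holds without interaction, and Dagan and Feldman [3] showed that it does not.

Their lower bound uses one specially constructed distribution of margins. At the other extreme, if every margin equals $\gamma$, then least squares finds a separator, and the two moments it needs can be collected in one round. The minimum margin therefore does not decide the matter, and the following question remains.

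> For which margin distributions can a halfspace be learned in one round from polynomially many users?

One might expect a small variance, or finite moments of all orders, to be enough. Neither is.

**Our contributions.** We answer the question for every margin distribution, with no regularity condition and no further assumption on the inputs. The main points are:

- Polynomially many users suffice at every fixed accuracy if and only if the margin distribution is determinate in the sense of the Hamburger moment problem (Theorem 5).
- A single sequence $\lambda_k$ governs the exponent. Error just above $\lambda_k$ is achievable with $O(d\gamma^{-4k})$ users. Error below a constant times a fixed power of $\lambda_k$ requires $\Omega(\gamma^{-4k-2})$ users, whatever classifier is returned (Theorems 2, 3 and 5).
- Every margin distribution satisfying Krein's condition is as hard as the worst case, which costs $\exp(\Theta(\gamma^{-1/2}))$ users. Margins confined to $[\gamma,R\gamma]$ cost $\exp(\Theta(\sqrt R\log\frac1{\gamma R}))$ users (Theorem 8).

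## 2 Algorithm introduction

We first review the closest results and then describe the learner.

### 2.1 Related work

Kasiviswanathan et al. [7] related local privacy to statistical queries and gave the first separation between interactive and non-interactive learning. Smith et al. [10] raised the corresponding question for convex optimization. Zheng et al. [14] and Wang et al. [13] obtained non-interactive protocols by approximating a loss or its gradient with polynomials. For classification with margin $\gamma$, this approach costs $\exp(\mathrm{poly}(1/\gamma))$ users. Su et al. [11] obtain polynomial bounds under distributional assumptions, using public unlabeled data.

The closest work is that of Dagan and Feldman [3], who prove a worst-case lower bound of the form $\exp(\gamma^{-a})$ for a constant $a<1/2$. We take two ideas from them. One is to use the classical moment problem to match a positive margin distribution with one that has negative mass. The other is to place the two distributions in separate blocks of coordinates and hide which block carries the label. Their argument treats one distribution and realizes it approximately on the Boolean cube. We treat an arbitrary distribution and realize it exactly on the sphere.

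Moment matching was used to learn halfspaces under log-concave inputs by Klivans and Meka [8]. Bun and Steinke [2] showed that polynomial approximation of halfspaces fails for tails heavier than exponential. That is a limit on a particular method. Our lower bounds apply to all protocols, and the threshold is different: it lies at tails of order $e^{-\sqrt t}$.

A convex loss that vanishes at a pre-set margin level and also penalizes overconfident predictions was proposed by Holland [6]. Our losses have this two-sided shape. The use of Chebyshev polynomials of degree about $\gamma^{-1/2}$ for margin problems follows Klivans and Servedio [9]. Our randomizer, and the divergence bound for private messages, are variants of those of Duchi et al. [5].

### 2.2 Proposed algorithm

Write $z=yx$, so that the margin of $w$ is $\langle w,z\rangle$. For an integer $k\ge1$ and $B\ge1$, define

$$
\mathcal P_k(B)=\Big\{p(t)=\prod_{i=1}^k(1-u_it)\;:\;u_i\ge0,\ p(-1)^2\le B\Big\}.
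$$

The loss $p^2$ vanishes at the margin levels $1/u_i$. It is at least one on $(-\infty,0]$, so it dominates the classification error. The absolute values of its coefficients sum to $p(-1)^2\le B$. Its expectation depends on the data only through the tensors $\mathbf E z^{\otimes j}$ with $j\le2k$.

**Algorithm 1** (One-round learning with several margin levels).

*Parameters:* $k$, $B$, and a privacy level $\alpha\in(0,1]$. Set $\kappa=\tanh(\alpha/2)$.

1. Divide the users evenly into groups $j=1,\dots,2k$. Assign to each user in group $j$ an independent public standard Gaussian tensor $g\in(\mathbb R^d)^{\otimes j}$.
2. Each user in group $j$ sends a random sign $b$ with mean $\kappa\|z\|^j\operatorname{sign}\langle g,z^{\otimes j}\rangle$.
3. Let $\widehat T_j$ be $\kappa^{-1}\sqrt{\pi/2}$ times the average of $bg$ over group $j$.
4. Writing $p(t)^2=1+\sum_{j\ge1}c_jt^j$, minimize $\sum_j c_j\langle\widehat T_j,w^{\otimes j}\rangle$ jointly over $\|w\|\le1$ and $p\in\mathcal P_k(B)$. Return the minimizing vector $\widehat w$.

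**Remark 1** (Privacy and choice of levels). Each value of $b$ has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$, and the ratio of these two numbers is $e^\alpha$. The levels are chosen after the messages arrive, so the margin distribution need not be known. Step 4 is not a convex problem. Proposition 7 gives an efficient version.

## 3 Theoretical analysis

**Notation.** Users hold independent examples from an unknown distribution. In a non-interactive $\alpha$-private protocol, each user applies a randomizer that depends only on public randomness. Changing the user's example changes the probability of any set of messages by a factor of at most $e^\alpha$.

A protocol *learns a class to error $\varepsilon$* if, for every distribution in the class, it returns a classifier of error at most $\varepsilon$ with probability at least $2/3$. The classifier need not be a halfspace. The letter $C$ denotes an absolute constant.

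For a probability measure $P$ on $(0,1]$, let $\mathcal D(P,d)$ be the class of distributions of $(x,y)$ with $x$ in the unit ball of $\mathbb R^d$ such that $y\langle w,x\rangle$ has law $P$ for some unit vector $w$. For a finite measure $A$ on $\mathbb R$, the Christoffel function is

$$
\lambda_k(A;a)=\inf\Big\{\int p^2\,dA:\deg p\le k,\ p(a)=1\Big\}.
$$

We abbreviate $\lambda_k(A)=\lambda_k(A;0)$. This number is unchanged by a dilation of the real line.

**Bounds at a fixed degree.** We begin with two finite-sample statements.

**Theorem 2.** *Let $\xi\in(0,1)$ and $n\ge Cdk^3B^2/(\alpha\xi)^2$. With probability at least $2/3$, Algorithm 1 with $n$ users satisfies*

$$
\mathbf P\{y\langle\widehat w,x\rangle\le0\}\le\inf_{\|w\|\le1,\ p\in\mathcal P_k(B)}\mathbf E\,p(\langle w,z\rangle)^2+\xi .
$$

*In particular, if $P$ is supported on $[\gamma,1]$, then $Cdk^3(2/\gamma)^{4k}/(\alpha\xi)^2$ users suffice to learn $\mathcal D(P,d)$ to error $\lambda_k(P)+\xi$.*

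**Theorem 3.** *Let $P$ be supported on $[\gamma,1/2]$, and let $P_0\le P$ be a measure with $P_0([\gamma,\theta\gamma])\ge1/2$ for some $\theta\ge1$. Let $k\ge1$, $\ell=2k+1$ and $d\ge3\ell/\gamma^2$. Suppose that*

$$
\varepsilon<\tfrac18\,\lambda_k(P_0)^{6(1+\theta)^3}.
$$

*Then every non-interactive $\alpha$-private protocol that learns $\mathcal D(P,d)$ to error $\varepsilon$ uses*

$$
n\ge\frac1{1800\,\alpha^2}\Big(\int(4s)^\ell\,dP_0(s)\Big)^{-2}
$$

*users.*

**Remark 4.** The protocol in Theorem 3 may know $P$ exactly. The freedom to choose $P_0$ lets us disregard the far tail of $P$ when its moments are large.

**The characterization.** We now fix the shape of the margin distribution and let its scale tend to zero. Let $M$ have an arbitrary law $\nu$ on $[1,\infty)$. Since inputs are bounded, we truncate: let $P_\gamma$ be the law of $\gamma M$ conditioned on $\gamma M\le1/8$.

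Let $N_\nu(\gamma,\varepsilon)$ be the least number of users with which a non-interactive $1$-private protocol learns $\mathcal D(P_\gamma,\lceil\gamma^{-3}\rceil)$ to error $\varepsilon$. The dimension is fixed only for convenience. The upper bounds hold in all dimensions and are linear in $d$, and the lower bounds hold in all larger dimensions. Asymptotic notation refers to $\gamma\to0$ with $\nu$ and $\varepsilon$ fixed.

We call $\nu$ *determinate* if all its moments are finite and no other measure on $\mathbb R$ has the same moments.

**Theorem 5.** *Let $\nu$ be any probability measure on $[1,\infty)$.*

1. *If $\nu$ is determinate, then $N_\nu(\gamma,\varepsilon)=\gamma^{-O(1)}$ for every $\varepsilon>0$.*
2. *Otherwise, there is $\varepsilon_0>0$ such that $N_\nu(\gamma,\varepsilon_0)=\gamma^{-\omega(1)}$.*
3. *Suppose that all moments of $\nu$ are finite and $\nu([1,\theta])\ge1/2$. For each fixed $k\ge1$,*

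$$
\begin{aligned}
\varepsilon>\lambda_k(\nu)&\implies N_\nu(\gamma,\varepsilon)=O(\gamma^{-4k-3}),\\
\varepsilon<\tfrac18\lambda_k(\nu)^{6(1+\theta)^3}&\implies N_\nu(\gamma,\varepsilon)=\Omega(\gamma^{-4k-2}).
\end{aligned}
$$

**Remark 6** (Other information constraints). Parts 1 and 2 also hold for non-adaptive statistical queries, with cost measured by the number of queries and the inverse tolerance. They also hold without privacy if each user sends $O(\log(1/\gamma))$ bits. Proofs are in the appendix.

**A convex loss.** Under the usual sufficient condition for determinacy, the learner can be made computationally efficient.

**Proposition 7.** *Suppose that $\nu$ satisfies Carleman's condition*

$$
\sum_{j\ge1}(\mathbf EM^j)^{-1/(2j)}=\infty. \tag{1}
$$

*For every $\varepsilon>0$ there is a convex polynomial $\rho\ge0$ with $\rho(1)=0$, $\rho\ge1$ on $(-\infty,0]$, and $\mathbf E\rho(M)\le\varepsilon/4$. For all small $\gamma$, gradient descent on a one-round estimate of $\mathbf E\rho(\langle w,z\rangle/\gamma)$ learns $\mathcal D(P_\gamma,d)$ to error $\varepsilon$. The number of users and the running time are polynomial in $d$, $1/\gamma$ and $1/\alpha$.*

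**The exponential regime.** The usual sufficient condition for indeterminacy forces the largest possible cost.

**Theorem 8.**

1. *Suppose that the absolutely continuous part of $\nu$ has a density $f$ satisfying Krein's condition: for some $b\ge1$,*

$$
J=\int_b^\infty\frac{\log^+(1/f(t))}{t^{3/2}}\,dt<\infty. \tag{2}
$$

*Then $N_\nu(\gamma,\varepsilon)=\exp(\Theta(\gamma^{-1/2}))$ for every sufficiently small fixed $\varepsilon>0$.*

2. *Fix a sufficiently small $\varepsilon>0$, and let $\alpha=1$ and $d=\lceil\gamma^{-3}\rceil$. Consider all distributions for which some unit vector has margins in $[\gamma,R\gamma]$. Uniformly over $8\le R\le1/(8\gamma)$, the least number of users that learn this class to error $\varepsilon$ in one round is*

$$
\exp\Big(\Theta\Big(\sqrt R\,\log\frac1{\gamma R}\Big)\Big).
$$

**The role of the variance.** Controlling the margin variance does not remove the need for interaction. It does make the number of rounds independent of $\gamma$, by a standard preconditioning argument.

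**Proposition 9.** *Suppose that a unit vector $w^*$ satisfies $\langle w^*,z\rangle\ge\gamma$ almost surely and $\mathbf E\langle w^*,z\rangle^2\le V\gamma^2$. Then an $\alpha$-private protocol with $O(V/\varepsilon)$ rounds reaches error $\varepsilon$ using $\mathrm{poly}(d,V,1/\gamma,1/\varepsilon,1/\alpha)$ users.*

## 4 Analysis of examples

**Stretched exponential margins.** Let $\mathbf P\{M>1+t\}=\exp(-t^a)$. For $a\ge1/2$ we have $(\mathbf EM^j)^{1/(2j)}=O(j)$, so (1) holds and the cost is polynomial. For $a<1/2$, condition (2) holds and the cost is $\exp(\Theta(\gamma^{-1/2}))$. No intermediate behavior occurs in this family.

**Nearly constant margins.** Let $M=1+\delta e^G$, with $G$ standard normal and $\delta>0$ fixed. All moments are finite, and the variance can be made as small as desired. Condition (2) still holds. At a small enough constant error, one round thus requires $\exp(\Omega(\gamma^{-1/2}))$ users. By Proposition 9, a constant number of rounds requires only polynomially many.

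**Widely separated levels.** Let $\mathbf P\{M=2^j\}=2^{-j}$ for $j\ge1$. The mean is infinite, so the cost is superpolynomial. On the other hand, $P_\gamma$ has $k=O(\log(1/\gamma))$ atoms and $\lambda_k(P_\gamma)=0$. Theorem 2 gives the upper bound $\exp(O(\log^2(1/\gamma)))$. Thus part 2 of Theorem 5 cannot be strengthened to an exponential bound for all $\nu$.

## 5 Concluding remarks

The margin distributions that permit one-round private learning from polynomially many users are exactly those determined by their moments. Three limitations remain. The error at which our lower bounds apply depends on the distribution and may be small. The two accuracies in part 3 of Theorem 5 agree only up to a power. Finally, we have an efficient algorithm under Carleman's condition, but not for every determinate distribution.

## 6 Technical appendix

### 6.1 Preliminaries

We use the following classical facts [1, Chapters 1 and 2].

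- **(F1)** Let $A$ be a finite measure on $\mathbb R$ with all moments finite and $A(\{0\})=0$. Then $\lambda_k(A)\to0$ if and only if $A$ is determinate.
- **(F2)** If $\sum_j(\int s^{2j}dA)^{-1/(2j)}=\infty$, then $A$ is determinate.
- **(F3)** Suppose that $A$ has compact support containing more than $k$ points. Its orthogonal polynomial of degree $k$ has $k$ simple zeros, interior to the convex hull of the support. They are the nodes of a quadrature with positive weights that is exact up to degree $2k-1$.

**Lemma 10** (Extremal polynomials).

1. *If $A$ is supported on $[\gamma,\infty)$, the infimum defining $\lambda_k(A)$ may be restricted to polynomials $\prod_{i=1}^k(1-u_is)$ with $u_i\in[0,1/\gamma]$.*
2. *If $\nu$ is a probability measure on $[1,\infty)$, then $\lambda_k(\nu|_{[1,R]})\uparrow\lambda_k(\nu)$ as $R\to\infty$.*
3. *For such $\nu$, we have $\inf_k\lambda_k(\nu)=0$ if and only if $\nu$ is determinate.*

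*Proof.* A polynomial of degree at most $k$ with $p(0)=1$ factors as $\prod_i(1-u_is)$ with complex $u_i$. Replacing $u_i$ by $\min\{|u_i|,1/\gamma\}$ does not increase $|1-u_is|$ at any $s\ge\gamma$. This proves part 1.

For part 2, the functions $u\mapsto\int_{[1,R]}\prod_i(1-u_is)^2d\nu$ are continuous on $[0,1]^k$ and increase with $R$. Let $L$ be the limit of their minima. Their sublevel sets at height $L$ are nested, compact and nonempty. A common point and monotone convergence give $\lambda_k(\nu)\le L$. The reverse inequality is immediate.

Part 3 is (F1) when all moments are finite. Otherwise the support is infinite, and the square-integrable polynomials have bounded degree. On this finite-dimensional space $\int p^2d\nu$ is positive definite, so the infimum is positive. ∎

**Lemma 11** (Private moments). *Run steps 1–3 of Algorithm 1 with $K$ groups and $n\ge K$ users, for any random vector $z$ in the unit ball. With probability at least $1-\delta$, for all $j\le K$ and all $v_1,\dots,v_j$ in the unit ball,*

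$$
\big|\langle\widehat T_j-\mathbf Ez^{\otimes j},v_1\otimes\dots\otimes v_j\rangle\big|\le\eta:=\frac C\alpha\sqrt{\frac{K^3(d+\log(1/\delta))}n}.
$$

*Proof.* For any tensor $a$, we have $\mathbf E[g\,\|a\|\operatorname{sign}\langle g,a\rangle]=\sqrt{2/\pi}\,a$. Hence $\widehat T_j$ is unbiased. For fixed unit vectors, $b\langle g,v_1\otimes\dots\otimes v_j\rangle$ has the absolute value of a standard normal variable, so it is sub-Gaussian with an absolute constant.

The sphere has a $1/(2j)$-net of size at most $(5j)^d$. The norm of a $j$-linear form is at most twice its maximum absolute value on $j$-tuples from this net. Each group contains at least $n/(2K)$ users, and $\kappa\ge\alpha/3$. A sub-Gaussian tail bound and a union bound complete the proof. ∎

The next lemma places mass at a negative margin without changing the first $2k$ moments. Its last part compares this mass with the quantity $\lambda_k(A)$ that appears in the upper bound.

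**Lemma 12** (Moving mass below zero). *Let $A$ have mass at most one and compact support in $[\gamma,\infty)$, and suppose that $\lambda_k(A)>0$. Put $\ell=2k+1$. For every $t\ge0$ there is a measure $Q_t$, depending continuously on $t$, with the following properties.*

1. *It has mass $\lambda_k(A;-t)$ at $-t$, and its remaining mass lies in the convex hull of the support of $A$.*
2. *Its moments of orders $0,\dots,2k$ equal those of $A$, and $\int s^\ell dQ_t\le\int s^\ell dA$.*
3. *We have $\lambda_k(A;-t)\ge\lambda_k(A)^{3(1+t/\gamma)^3}$.*

*Proof.* Since $\lambda_k(A)>0$, the support has more than $k$ points. Let $\pi_0,\dots,\pi_k$ be the orthonormal polynomials of $A$. By (F3), we may choose their signs so that each is positive and nonincreasing on $(-\infty,\gamma]$. Put $H(a,s)=\sum_j\pi_j(a)\pi_j(s)$. The Cauchy–Schwarz inequality gives $\lambda_k(A;a)=1/H(a,a)$.

Fix $a<\gamma$, and let $p(s)=H(a,s)/\sqrt{H(a,a)}$. Then $\int p^2dA=1$. By the reproducing property, $p$ is orthogonal to all polynomials of degree below $k$ under the positive measure $(s-a)\,dA(s)$. Let $s_i$ and $c_i>0$ be the nodes and weights that (F3) gives for this measure. The $s_i$ are the zeros of $p$.

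If $\deg q\le2k$, applying the quadrature to $(q(s)-q(a))/(s-a)$ gives

$$
\int q\,dA=c_0\,q(a)+\sum_{i=1}^k\frac{c_i}{s_i-a}\,q(s_i),
$$

where $c_0$ does not depend on $q$. Taking $q=p^2$ shows that $c_0=\lambda_k(A;a)$. For $a=-t$, let $Q_t$ be the measure on the right. It is continuous in $t$ because the zeros are simple.

The monic polynomial $(s-a)\prod_i(s-s_i)^2$ has degree $\ell$. It vanishes on the support of $Q_t$ and is nonnegative on the support of $A$. Since the lower moments agree, this gives the inequality for the moment of order $\ell$. Parts 1 and 2 follow.

For part 3, let $h>0$, $a=\gamma-3h/2$ and $a'=\gamma-h$. All zeros of $p$ are real and exceed $\gamma$, so $\log p$ is concave on $(-\infty,\gamma]$. We also have

$$
p(a)=H(a,a)^{1/2},\qquad p(\gamma)\ge\pi_0^2\,H(a,a)^{-1/2}\ge H(a,a)^{-1/2},\qquad p(a')\le H(a',a')^{1/2}.
$$

Since $a'=\frac23a+\frac13\gamma$, concavity yields

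$$
\tfrac12\log H(a',a')\ge\log p(a')\ge\tfrac16\log H(a,a).
$$

In other words, $\lambda_k(A;\gamma-3h/2)\ge\lambda_k(A;\gamma-h)^3$.

Start from $h=\gamma$ and apply this inequality $j=\lceil\log_{3/2}(1+t/\gamma)\rceil$ times, which reaches a point at or to the left of $-t$. The function $\lambda_k(A;\cdot)$ is nondecreasing on $(-\infty,\gamma]$ and is at most one. Since $3^j\le3(1+t/\gamma)^3$, part 3 follows. ∎

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^m$. For a unit vector $v$, let $\sigma_{v,t}$ be the uniform probability measure on the slice $\{z:\|z\|=1,\ \langle v,z\rangle=t\}$. For a signed measure $A$ on $[-1/2,1/2]$, define

$$
A_v=\int\sigma_{v,2s}\,dA(s).
$$

**Lemma 13** (Hiding a direction). *Suppose that the moments of $A$ of orders $0,\dots,2k$ vanish. Let $\ell=2k+1$, $\gamma\le1/2$ and $m\ge1+\ell/\gamma^2$. For every measurable $F$ with $|F|\le1$,*

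$$
\mathbf E_{v\sim\sigma}\Big(\int F\,dA_v\Big)^2\le\Big(2^{\ell-1}\int\big(|2s|^\ell+\gamma^\ell\big)\,d|A|(s)\Big)^2.
$$

*Proof.* We use the Funk–Hecke formula and Laplace's representation [12, Chapter 2]. For a spherical harmonic $Y$ of degree $j$, they state that

$$
\int Y\,d\sigma_{v,t}=G_j(t)Y(v),\qquad G_j(t)=\mathbf E\big(t+i\sqrt{1-t^2}\,\omega\big)^j.
$$

Here $G_j$ is a polynomial of degree $j$, and $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

The average of $\sigma_{v,t}$ over $v$ is $\sigma$, so averaging over slices is a contraction on $L_2(\sigma)$. We may therefore expand $F$ in spherical harmonics. The map $F\mapsto\int F\,dA_v$ multiplies the component of degree $j$ by $\int G_j(2s)\,dA(s)$, which is zero for $j<\ell$.

The modulus of $t+i\sqrt{1-t^2}\,\omega$ is at most $\min\{1,|t|+|\omega|\}$. Hence, for $j\ge\ell$,

$$
|G_j(t)|\le2^{\ell-1}\big(|t|^\ell+\mathbf E|\omega|^\ell\big).
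$$

Finally, $\mathbf E\omega^{2k+2}\le(\ell/(m-1))^{k+1}\le\gamma^{2k+2}$, so $\mathbf E|\omega|^\ell\le\gamma^\ell$. Parseval's identity gives the claim. ∎

The last lemma is a finite-degree version of the standard argument for Krein's criterion.

**Lemma 14.** *Suppose that (2) holds, $R\ge8b$ and $k\le\sqrt R$. Then*

$$
\lambda_k(\nu|_{[1,R]})\ge\tfrac16\exp\big(-6\sqrt b\,(2+J)\big).
$$

*Proof.* Let $\beta\in[b,2b]$ and $c\in[R/2,R]$. For the complement of $[\beta,c]$ in the Riemann sphere, harmonic measure at zero has density

$$
\omega_{\beta,c}(s)=\frac{\sqrt{\beta c}}{\pi s\sqrt{(s-\beta)(c-s)}},\qquad\beta<s<c.
$$

The Green function $g$ with pole at infinity satisfies

$$
g(0)=\operatorname{arcosh}\Big(1+\frac{2\beta}{c-\beta}\Big)\le2\sqrt{\frac\beta{c-\beta}}\le6\sqrt{b/R}.
$$

Let $\deg p\le k$ and $p(0)=1$. The function $\log|p|-kg$ is subharmonic on this domain, including at infinity. It follows that

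$$
\int\log|p(s)|\,\omega_{\beta,c}(s)\,ds\ge-kg(0)\ge-6\sqrt b.
$$

The same inequality holds for the probability density $\omega$ obtained by averaging $\omega_{\beta,c}$ over independent uniform $\beta$ and $c$.

For $s\ge b$, the average of $(s-\beta)^{-1/2}1\{\beta<s\}$ is at most $4s^{-1/2}$. The average of $(c-s)^{-1/2}1\{c>s\}$ is at most $2\sqrt{2/R}$. Thus $\omega$ is supported on $[b,R]$ and satisfies $\omega(s)\le6\sqrt b\,s^{-3/2}\le6$. By Jensen's inequality,

$$
\int_b^Rp^2f\,ds\ge\exp\Big(\int\omega\log\frac{p^2f}{\omega}\,ds\Big)\ge\exp\big(-12\sqrt b-6\sqrt b\,J-\log6\big).\qquad∎
$$

### 6.2 Proofs of results in the main text

*Proof of Theorem 2.* Apply Lemma 11 with $K=2k$ and $\delta=1/3$. The estimate of $\mathbf Ep(\langle w,z\rangle)^2$ then has error at most $B\eta\le\xi/2$, uniformly over $\|w\|\le1$ and $p\in\mathcal P_k(B)$. The minimizing pair is therefore within $\xi$ of optimal. Its loss bounds the classification error, since $p\ge1$ on $(-\infty,0]$.

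For the last assertion, part 1 of Lemma 10 gives an extremal polynomial for $P$ with $p(-1)^2\le(1+1/\gamma)^{2k}$. We may thus take $B=(2/\gamma)^{2k}$. ∎

*Proof of Theorem 3.* We may assume that $\lambda:=\lambda_k(P_0)>0$. Write $|P_0|$ for the mass of $P_0$, and put $m_\ell=\int s^\ell dP_0$. Apply Lemma 12 to $P_0$, and define

$$
P'=P-P_0+\frac1{|P_0|}\int Q_t\,dP_0(t).
$$

This is a probability measure on $[-1/2,1/2]$ whose moments up to order $2k$ equal those of $P$.

*The two distributions.* Let $m=1+\lceil\ell/\gamma^2\rceil$, so that $2m\le d$. Choose independent uniform unit vectors $v,v'\in\mathbb R^m$, and set

$$
\mu_0=P_v\times P'_{v'},\qquad\mu_1=P'_v\times P_{v'}.
$$

To generate an example from $\mu_i$, draw $\zeta\sim\mu_i$ and an independent uniform sign $y$, and set $x=y\zeta/2$, padded with zeros. Then $\|x\|\le1$. Under $\mu_0$ the vector $(v,0)$ has margin law exactly $P$, and under $\mu_1$ the vector $(0,v')$ does. Both distributions belong to $\mathcal D(P,d)$.

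*No classifier is good for both.* Define the measure $dO(t)=\lambda_k(P_0;-t)\,dP_0(t)$, and let $\check O$ be its reflection about zero. Since $\lambda_k(P_0;-t)\le|P_0|\le1$, we have $O\le P$ and $\check O\le P'$. By part 3 of Lemma 12,

$$
|O|\ge\tfrac12\lambda^{3(1+\theta)^3}.
$$

The measure $O_v\times\check O_{v'}$ has mass $|O|^2$. It is dominated both by $\mu_0$ and by the reflection of $\mu_1$.

For a classifier $h$, put

$$
e(\zeta)=\tfrac12\,1\{h(\zeta/2)\ne1\}+\tfrac12\,1\{h(-\zeta/2)\ne-1\}.
$$

Its error under $\mu_i$ is $\int e\,d\mu_i$, and $e(\zeta)+e(-\zeta)=1$. Its two errors therefore sum to at least $|O|^2>2\varepsilon$.

Consequently, the events of success under $\mu_0$ and under $\mu_1$ are disjoint. For every $v,v'$, the two transcript distributions of a successful protocol must be at total variation distance at least $1/3$.

*A fixed statistic barely distinguishes them.* By Lemma 12,

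$$
\int|s|^\ell dQ_t\le m_\ell+2|P_0|\,t^\ell.
$$

Thus $A=P-P'$ satisfies $\int|s|^\ell d|A|\le4m_\ell$. The mass of $|A|$ is at most $2|P_0|$, and $|P_0|\gamma^\ell\le m_\ell$. The bound in Lemma 13 is therefore at most $\Delta^2$, where

$$
\Delta=3\cdot4^\ell m_\ell.
$$

We have $\mu_0-\mu_1=A_v\times P'_{v'}-P'_v\times A_{v'}$. Apply Lemma 13 to each term, holding the other direction fixed. For every $F$ with $|F|\le1$ that does not depend on $v,v'$, we obtain

$$
\mathbf E_{v,v'}\Big(\int F\,d(\mu_0-\mu_1)\Big)^2\le4\Delta^2. \tag{3}
$$

*From statistics to transcripts.* Condition on the public randomness and consider one user. Let $\pi$ be the law of that user's message on an arbitrary fixed example. Given $\zeta$, the message has a density $q(o\mid\zeta)\in[e^{-\alpha},e^\alpha]$ with respect to $\pi$, so $|q-1|\le2\alpha$. Because the protocol is non-interactive, $q$ does not depend on $v,v'$.

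The Kullback–Leibler divergence between the two laws of the message is at most their $\chi^2$ divergence, which is at most

$$
e^\alpha\int\Big(\int(q(o\mid\zeta)-1)\,d(\mu_0-\mu_1)(\zeta)\Big)^2d\pi(o).
$$

By (3), the mean of this quantity over $v,v'$ is at most $16e\,\alpha^2\Delta^2\le44\alpha^2\Delta^2$.

Given $v,v'$ and the public randomness, the messages are independent, so their divergences add. By Pinsker's and Jensen's inequalities, the mean total variation distance between the transcripts is at most $\sqrt{22n}\,\alpha\Delta$. This must be at least $1/3$. Hence $n\ge1/(198\alpha^2\Delta^2)$, which implies the stated bound. ∎

*Proof of Theorem 5.* Put $R=1/(8\gamma)$. We have $\lambda_k(P_\gamma)\le\lambda_k(\nu)/\nu([1,R])$, and the denominator tends to one. If $\varepsilon>\lambda_k(\nu)$, Theorem 2 therefore gives

$$
N_\nu(\gamma,\varepsilon)=O(d\gamma^{-4k})=O(\gamma^{-4k-3}).
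$$

This is the upper bound in part 3. Together with part 3 of Lemma 10, it proves part 1.

For the lower bound in part 3, let $P_0$ be the image of $\nu|_{[1,R]}$ under multiplication by $\gamma$. Then $P_0\le P_\gamma$, and $\lambda_k(P_0)\to\lambda_k(\nu)$ by Lemma 10. Theorem 3 thus applies for small $\gamma$. The bound follows from $\int(4s)^\ell dP_0\le(4\gamma)^\ell\,\mathbf EM^\ell$.

For part 2, Lemma 10 gives $\lambda_\infty:=\inf_k\lambda_k(\nu)>0$. Choose $\theta$ with $\nu([1,\theta])\ge1/2$, and set

$$
\varepsilon_0=\tfrac1{16}\lambda_\infty^{6(1+\theta)^3}.
$$

Now let $P_0$ be the image of $\nu|_{[1,\gamma^{-1/2}]}$ under multiplication by $\gamma$. For each fixed $k$, Theorem 3 applies for small $\gamma$, and $\int(4s)^\ell dP_0\le(4\sqrt\gamma)^\ell$. Hence $N_\nu(\gamma,\varepsilon_0)=\Omega(\gamma^{-2k-1})$. Since $\varepsilon_0$ does not depend on $k$, part 2 follows. ∎

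*Proof of Remark 6.* Algorithm 1 sends one bit per user. With statistical queries, we may instead query every monomial of degree at most $2k$ to tolerance $\eta d^{-k}$. This gives the conclusion of Lemma 11 and proves the upper bounds.

For the lower bounds, use the two distributions from the proof of Theorem 3. Consider $q$ non-adaptive queries bounded by one, with tolerance $\tau$. By (3) and Chebyshev's inequality, the oracle can answer identically for both distributions, except with probability at most $4q\Delta^2/\tau^2$. Success therefore requires $q/\tau^2\ge1/(12\Delta^2)$.

If each message has $r$ bits, apply (3) to the probability of each of its $2^r$ values. The mean total variation distance per user is at most $2^r\Delta$, so $n\ge1/(3\cdot2^r\Delta)$.

In the proof of part 2 of Theorem 5, we have $\Delta=O(\gamma^{k+1/2})$ for arbitrary fixed $k$. Both costs are therefore superpolynomial. ∎

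*Proof of Proposition 7.* Let $A$ be the measure on $[1,\infty)$ with density $\mathbf E(M-s)_+$. Its moment of order $j$ is at most $\mathbf EM^{j+2}$.

Put $a_j=(\mathbf EM^j)^{-1/(2j)}$. Then $(\mathbf EM^{j+2})^{-1/(2j)}=a_{j+2}^{1+2/j}$, which is at least $a_{j+2}/4$ whenever $a_{j+2}\ge2^{-j}$. The remaining values of $a_{j+2}$ have a finite sum. Thus (1) implies

$$
\sum_j(\mathbf EM^{j+2})^{-1/(2j)}=\infty.
$$

Map $A$ to a symmetric measure by $s\mapsto\pm\sqrt{s-1/2}$. The image has no atom at zero and is determinate by (F2). By (F1), there are polynomials equal to one at zero with arbitrarily small norm under this measure. Taking the even part does not increase the norm. We obtain a polynomial $p$ with

$$
p(1/2)=1,\qquad\int p^2dA\le\varepsilon/32.
$$

By part 1 of Lemma 10, applied in the variable $s-1/2$, we may assume that $p\ge1$ on $(-\infty,1/2]$. Define

$$
\rho(t)=8\int_1^t(t-s)\,p(s)^2\,ds.
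$$

Then $\rho''=8p^2\ge0$ and $\rho(1)=\rho'(1)=0$. For $t\le0$, we have $\rho(t)\ge\rho(0)\ge8\int_0^{1/2}s\,ds=1$. By Fubini's theorem, $\mathbf E\rho(M)=8\int p^2dA\le\varepsilon/4$.

The convex function $L(w)=\mathbf E\rho(\langle w,z\rangle/\gamma)$ dominates the classification error. Once $\nu([1,1/(8\gamma)])\ge1/2$, its minimum on the unit ball is at most $\varepsilon/2$.

Let $K=\deg\rho$, and let $B=O(\gamma^{-K})$ be the sum of the absolute coefficients of $\rho(\cdot/\gamma)$. On the unit ball, $L$ is $KB$-Lipschitz, and Lemma 11 gives its gradient with uniform error at most $KB\eta$. Take enough users that $KB\eta\le\varepsilon/8$. After $O((KB/\varepsilon)^2)$ steps of projected gradient descent, the average iterate has excess loss at most $\varepsilon/4+2KB\eta\le\varepsilon/2$. The degree $K$ depends only on $\nu$ and $\varepsilon$, so all costs are polynomial. ∎

*Proof of Theorem 8.* For the upper bounds, suppose that the margins lie in $[\gamma,\Gamma]$, where $\Gamma=R\gamma\le1$ and $R\ge2$. With $T_k$ the Chebyshev polynomial, put

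$$
p(t)=T_k\Big(\frac{\Gamma+\gamma-2t}{\Gamma-\gamma}\Big)\Big/T_k\Big(\frac{R+1}{R-1}\Big).
$$

Then $p(0)=1$, and all zeros of $p$ are positive. The denominator is at least

$$
\frac12\Big(\frac{\sqrt R+1}{\sqrt R-1}\Big)^k\ge\frac12e^{2k/\sqrt R}.
$$

Hence $p^2\le\varepsilon/2$ on $[\gamma,\Gamma]$ for $k=\lceil\sqrt R\log(8/\varepsilon)\rceil$. Since $1\le T_k(s)\le(2s)^k$ for $s\ge1$, we also have $p(-1)\le(16/\Gamma)^k$. By Theorem 2, it suffices to have

$$
Cdk^3\varepsilon^{-2}\big(16/(\gamma R)\big)^{4k}
$$

users. In the stated range, $\log d=O(\log R+\log\frac1{\gamma R})$. This gives the upper bound in part 2. Taking $R=1/(8\gamma)$ gives the one in part 1, and taking $R=1/\gamma$ shows that $\exp(O(\gamma^{-1/2}))$ users suffice for every distribution with margin $\gamma$.

For the lower bounds, let $\nu$ satisfy (2), and choose $\theta$ with $\nu([1,\theta])\ge1/2$. Suppose that $\max\{8b,\theta\}\le R\le1/(8\gamma)$. Let $P_0$ be the image of $\nu|_{[1,R]}$ under multiplication by $\gamma$, let $P=P_0/|P_0|$, and take $k=\lfloor\sqrt R\rfloor$.

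By Lemma 14, $\lambda_k(P_0)$ is bounded below by a positive constant depending only on $\nu$. The dimension condition of Theorem 3 holds for small $\gamma$. For every sufficiently small fixed $\varepsilon$, we obtain

$$
n\ge\frac1{1800}(4\gamma R)^{-(4k+2)}.
$$

Taking $R=1/(8\gamma)$ proves part 1.

For part 2, take $f(t)=t^{-2}$ on $[1,\infty)$, with $b=1$ and $\theta=2$. Since $\gamma R\le1/8$, we have $\log\frac1{4\gamma R}\ge\frac13\log\frac1{\gamma R}$. The quantity $\sqrt R\log\frac1{\gamma R}$ tends to infinity uniformly in $R$, so the factor $1/1800$ is absorbed. ∎

*Proof of Proposition 9.* Put $\Sigma=\gamma^{-2}\mathbf Ezz^{\mathsf T}$ and $L(w)=\mathbf E(1-\langle w,z\rangle/\gamma)_+^2$. Then $L$ dominates the classification error, and $L(w^*)=0$.

In the first round, use Lemma 11 to obtain a symmetric estimate of $\Sigma$ with operator norm error at most one. Adding $2I$ gives a matrix $S$ with

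$$
\Sigma+I\preceq S\preceq\Sigma+3I.
$$

In the norm $\|w\|_S=(w^{\mathsf T}Sw)^{1/2}$, the function $L$ is convex and $2$-smooth, $\sqrt L$ is $1$-Lipschitz, and $\|w^*\|_S^2\le V+3$. The map $w\mapsto w-\frac12S^{-1}\nabla L(w)$ is therefore nonexpansive. Starting from zero, $T$ exact steps give loss at most $(V+3)/T$.

Estimate each gradient to Euclidean error $T^{-2}$, using one round and fresh users. By nonexpansiveness, each iterate moves by at most $1/(2T)$ in the $S$-norm from its exact value. The final loss is thus $O(V/T)$.

All iterates have norm $O(\sqrt V)$, so each user's gradient has norm $O(\sqrt V/\gamma^2)$. After rescaling, Lemma 11 with $K=1$ supplies these estimates from polynomially many users. Allow failure probability $1/(3(T+1))$ in each round, and take $T=O(V/\varepsilon)$. ∎
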